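# An Entropy Minimax Inequality for Convex-Concave Mappings into $L_p$ and Related Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider a continuous convex-concave mapping on a product of compact convex sets, with values in $L_p$, $1<p<\infty$, or in a separable superreflexive Banach lattice, ordered by any closed convex cone. We show that the minimizer can fix in advance a finite set of points that attains, within $\varepsilon$, the maximin value of every increasing convex 1-Lipschitz scalarization. Up to logarithmic terms and a constant change of scale, the logarithm of its size is at most the metric entropy of any compact symmetric convex set $Q$ containing the values. No dimension enters the bound. For every normal cone and every $Q$, the bound is optimal to the same accuracy.

**Keywords**—Minimax inequalities, Vector-valued mapping, Metric entropy, Banach lattice.

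For a continuous real convex-concave function $f$ on a product $X\times Y$ of compact convex sets, the minimax theorem [1] gives

$$\min_{x\in X}\max_{y\in Y}f(x,y)\le\max_{y\in Y}\min_{x\in X}f(x,y). \tag{1}$$

Thus one point chosen before $y$ is known does as well, in the worst case, as the best reply to $y$.

Vector versions of (1) were obtained by Nieuwenhuis [2], Ferro [3], Tanaka [4], and Li and Wang [5]. The theorem in [5] assumes proper quasi-concavity in $y$ and an ordering cone with nonempty interior and a compact base. The assumption on the cone makes the target space locally compact, hence finite-dimensional. Proper quasi-concavity excludes even the affine mapping

$$f(x,y)=(x-y,\;y-x),\qquad x,y\in[0,1],$$

with the componentwise order. Here every $y$ has a reply $x$ with $f(x,y)\le0$, but no finite set contains such a reply to every $y$.

For general convex-concave mappings we therefore allow an error $\varepsilon$ and replace the single point by a finite set $A\subset X$. We ask that

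$$\max_{y\in Y}\min_{x\in A}\varphi(f(x,y))\le\max_{y\in Y}\min_{x\in X}\varphi(f(x,y))+\varepsilon \tag{2}$$

for all increasing convex 1-Lipschitz functions $\varphi$ at once. Compactness provides such a set, and the question is how large it must be.

Blackwell [6] overcame the failure of (1) for vector payoffs by repeating the game. In robust optimization, preparing finitely many replies is called finite adaptability [7]. Its convergence is studied in [8], and the bounds in [9,10] involve the dimension of $Y$. We bound $|A|$ in terms of the metric entropy of the values of $f$, for a class of target spaces that includes $L_p$, $1<p<\infty$. The sets $X,Y$ and the target may all be infinite-dimensional, and the cone needs neither interior points nor a base. For normal cones we prove a lower bound that matches up to logarithmic terms.

We begin with the notation and definitions.

Let $Z$ be a real Banach space and $C\subset Z$ a closed convex cone. Let $U$ and $U^*$ be the closed unit balls of $Z$ and $Z^*$, and put

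$$C^+:=\{h\in Z^*:h(c)\ge0,\ \forall c\in C\},\qquad B:=C^+\cap U^*.$$

Throughout, $Q=-Q$ is a nonempty compact convex subset of $U$, and

$$|h|_Q:=\max_{u\in Q}h(u),\qquad h\in Z^*.$$

We call $Q$ an *ellipsoid* if it is the image of a Hilbert unit ball under a bounded linear operator. Hilbert norms are written $|\cdot|$. The letter $K$ denotes absolute constants, which may vary from line to line.

DEFINITION 1. *Let $X$ and $Y$ be nonempty compact convex subsets of Hausdorff topological vector spaces. A mapping $f:X\times Y\to Z$ is* **admissible** *if*

(i) *it is continuous;*

(ii) *$f(\cdot,y)$ is $C$-convex for each $y$, that is,*
$$f(\lambda x+(1-\lambda)x',y)\in\lambda f(x,y)+(1-\lambda)f(x',y)-C,\qquad x,x'\in X,\ \lambda\in[0,1];$$

(iii) *$hf(x,\cdot)$ is quasiconcave for each $x\in X$ and $h\in C^+$.*

*A* **scalarization** *is a convex 1-Lipschitz function $\varphi:Z\to R$ with $\varphi(u)\le\varphi(u+c)$ for all $u\in Z$ and $c\in C$.*

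Condition (iii) holds if $-f(x,\cdot)$ is $C$-convex, and also if it is properly quasi-$C$-convex as in [5]. The range of an admissible mapping is compact, so after scaling it lies in a set $Q$ of the above kind.

DEFINITION 2. *For $s>0$, the* **metric entropy** *$H(s)$ is the logarithm of the least number of closed balls of radius $s$ in $Z$ that cover $Q$. The* **dual entropy** *$H^*(s)$ is defined likewise for $U^*$ and the seminorm $|\cdot|_Q$. For $0<s<1$, put*

$$I(s):=\int_s^1\bigl(1+H(r)\bigr)\frac{dr}{r}\ \le\ \bigl(1+H(s)\bigr)\log\frac1s .$$

Both entropies are finite. We use the duality theorem for metric entropy [11,12]: if $Q$ is an ellipsoid, or if $Z$ is superreflexive (hence K-convex), there are $a,b\ge1$ such that

$$H(bs)\le a\bigl(1+H^*(s)\bigr),\qquad H^*(bs)\le a\bigl(1+H(s)\bigr),\qquad s>0. \tag{3}$$

The constants are absolute in the first case and depend only on $Z$ in the second.

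If $Z^*$ is uniformly convex, then $Z$ is reflexive, and each $u\in Z$ has a unique $Ju\in Z^*$ with $\|Ju\|=\|u\|$ and $(Ju)(u)=\|u\|^2$.

DEFINITION 3. *Let $0<\delta\le1$. The space $Z$ is* **$\delta$-regular** *if $Z^*$ is uniformly convex and there is a norm-continuous mapping $\Psi$ from $U^*$ into a Hilbert space such that $|\Psi|\le1/\delta$ and*

(i) *$u,u'\in U$ and $\|u-u'\|\le\delta$ imply $|\Psi(Ju)-\Psi(Ju')|\le1$;*

(ii) *$h,h'\in U^*$ and $|\Psi(h)-\Psi(h')|\le8$ imply $\|h-h'\|\le1/2$.*

Suppose that $Z^*$ is uniformly convex and that $U^*$ is uniformly homeomorphic to a subset of a Hilbert space. A large multiple of the homeomorphism is bounded and satisfies (ii). It satisfies (i) for small $\delta$, because $J$ is uniformly continuous on $U$. Hence $Z$ is $\delta$-regular for some $\delta$.

By Mazur's theorem [13, Chapter 9], this applies to $L_p$, $1<p<\infty$. It also applies to every separable superreflexive Banach lattice after an equivalent renorming. Indeed, the dual ball of such a lattice is uniformly homeomorphic to a Hilbert ball [14], and the dual has an equivalent uniformly convex norm [13, Appendix A].

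For $L_p$ with $2\le p<\infty$ one can take

$$\delta=\frac1{80(p+1)}. \tag{4}$$

To see this, let $M_{r,s}:L_r\to L_s$ be the positively homogeneous extension of the Mazur map $u\mapsto\operatorname{sign}(u)|u|^{r/s}$ between the unit spheres. It is a homeomorphism. For $r\ge s$ it is $(r/s)$-Lipschitz on the sphere, and so $(2r/s+1)$-Lipschitz on $L_r$. Let $p'$ be the conjugate exponent and $\Psi=80M_{p',2}$. Then $\Psi J=80M_{p,2}$ is $80(p+1)$-Lipschitz, and $M_{p',2}^{-1}=M_{2,p'}$ is 5-Lipschitz. This gives (i) and (ii).

We can now state the minimax inequality and its converse.

THEOREM 1. *Assume that either*

(a) *$Z$ is $\delta$-regular, or*

(b) *$Z$ is any Banach space, $Q$ is an ellipsoid, and $\delta=1/b$ with the absolute constant $b$ of (3).*

*Let $f:X\times Y\to Q$ be admissible and $0<\varepsilon\le1/2$. Then there is a nonempty finite set $A\subset X$ with*

$$\log|A|\le K\,I(\delta\varepsilon/60)\,\log\frac{I(\delta\varepsilon/60)}{\delta\varepsilon} \tag{5}$$

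*such that (2) holds for every scalarization $\varphi$. Moreover,*

$$\bigcap_{y\in Y}\bigl(f(X,y)+C\bigr)\subset\bigcap_{y\in Y}\bigl(f(A,y)+C+\varepsilon U\bigr). \tag{6}$$

Recall that $C$ is normal if and only if $U^*\subset\kappa(B-B)$ for some $\kappa>0$. For the positive cone of a Banach lattice one can take $\kappa=1$.

THEOREM 2. *Assume that $Z$ is superreflexive or that $Q$ is an ellipsoid. Let $U^*\subset\kappa(B-B)$ and $0<\varepsilon\le1/2$. Then there are an admissible mapping $f:X\times Y\to Q$, affine in each variable, and a scalarization $\varphi$ such that every finite set $A\subset X$ satisfying (2) has*

$$\log|A|\ge\frac{H(12\kappa b\varepsilon)}{2a}-\log\frac9\varepsilon . \tag{7}$$

The proof of Theorem 1 uses a fixed point argument, so a net of $U^*$ is not enough for it. We need to describe the elements of $U^*$ continuously by few real parameters. This takes three lemmas.

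LEMMA 1. *Let $P$ be a nonempty set, $E:P\to[0,1]^m$ a mapping and $q$ a positive integer. There are probability vectors $\mu_t$, $t\in[0,1]^m$, on a fixed finite subset of $P$ such that*

(i) *$\|\mu_t-\mu_{t'}\|_1\le2mq\|t-t'\|_\infty$;*

(ii) *if $w\in P$ and $\mu_{E(w)}(w')>0$, then $\|E(w)-E(w')\|_\infty\le2/q$.*

PROOF. For each $g\in\{0,1/q,\dots,1\}^m$, choose $w_g\in P$ with $\|E(w_g)-g\|_\infty\le1/q$ if possible, and arbitrarily otherwise. Let $\mu_t$ be the image under $g\mapsto w_g$ of the product probability with weights

$$\prod_{j=1}^m\max\{0,\,1-q|t_j-g_j|\}.$$

When $t$ is replaced by $t'$, the $j$th factor changes by at most $2q|t_j-t'_j|$ in $\ell_1$. Summing over $j$ gives (i). If $g$ has positive weight at $t=E(w)$, then $\|E(w)-g\|_\infty<1/q$. Hence $\|E(w_g)-g\|_\infty\le1/q$, which gives (ii). ∎

LEMMA 2. *(See [15].) Let $P$ be a nonempty subset of a Hilbert space $\mathcal H$ that is covered by $M$ closed unit balls. There is a 1-Lipschitz mapping $\Phi:\mathcal H\to R^m$, with $1\le m\le K(1+\log M)$ and $\Phi(0)=0$, such that*

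$$|w-w'|\le2|\Phi(w)-\Phi(w')|+6,\qquad w,w'\in P.$$

PROOF. The Johnson–Lindenstrauss lemma [16] maps the $M$ centers into such an $R^m$ so that every distance is multiplied by a factor in $[1/2,1]$. By Kirszbraun's theorem [13, Chapter 1], this mapping has a 1-Lipschitz extension $\Phi$ to $\mathcal H$. Subtracting a constant gives $\Phi(0)=0$. If $c,c'$ are centers within distance 1 of $w,w'$, then

$$|w-w'|\le2+2|\Phi(c)-\Phi(c')|\le6+2|\Phi(w)-\Phi(w')|.\qquad∎$$

LEMMA 3. *Assume (a) or (b) of Theorem 1, and let $0<\eta<1$. There are a positive integer $m\le K\,I(\delta\eta/3)$ and a norm-continuous mapping $E:U^*\to[0,1]^m$ such that*

$$|h-h'|_Q\le8\eta+\frac{20m^2}{\delta}\|E(h)-E(h')\|_\infty,\qquad h,h'\in U^*. \tag{8}$$

PROOF. First assume (a).

*Step 1. Removing the part of a functional that is small on $Q$.* Fix $0<r<1$ and let $W_r=\{h\in Z^*:|h|_Q\le r\}$. This set is closed and convex, and $Z^*$ is uniformly convex. Hence the nearest point mapping $\pi_r$ onto $W_r$ is well defined and continuous. We claim that

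$$h-\pi_r(h)\in P_r:=J(U\cap r^{-1}Q),\qquad h\in U^*. \tag{9}$$

Put $g=h-\pi_r(h)$. Since $0\in W_r$, we have $\|g\|\le1$. The case $g=0$ is clear. Otherwise, the open ball with center $h$ and radius $\|g\|$ misses $W_r$. By separation and reflexivity, there is a unit vector $u\in Z$ with

$$w(u)\le h(u)-\|g\|,\qquad w\in W_r.$$

Taking $w=\pi_r(h)$ gives $g(u)\ge\|g\|$, so $g=J(\|g\|u)$. Also $w(u)\le1$ for all $w\in W_r$, so $ru\in Q$ by the bipolar theorem. Thus $\|g\|u\in U\cap r^{-1}Q$, and (9) follows.

*Step 2. Describing $P_r$ with error $1/2$.* The set $U\cap r^{-1}Q$ is a union of at most $\exp H(\delta r/2)$ sets of diameter at most $\delta$. By Definition 3(i), the same number of unit balls covers $\Psi(P_r)$. Apply Lemma 2 to $\Psi(P_r)$. We obtain $\Phi$ with values in $R^{m_r}$, where

$$m_r\le K\bigl(1+H(\delta r/2)\bigr). \tag{10}$$

With $\mathbf 1=(1,\dots,1)$, define the continuous mapping

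$$E_r:P_r\to[0,1]^{m_r},\qquad E_r(g)=\tfrac12\bigl(\mathbf 1+\delta\,\Phi(\Psi(g))\bigr).$$

Apply Lemma 1 to $E_r$ with $q=\lceil4\sqrt{m_r}/\delta\rceil$, and let $D_r(t)\in U^*$ be the barycenter of $\mu_t$. Lemma 1(i) gives

$$\|D_r(t)-D_r(t')\|\le\frac{10m_r^2}{\delta}\|t-t'\|_\infty. \tag{11}$$

Let $g\in P_r$, and let $g'$ be in the support of $\mu_{E_r(g)}$. By Lemma 1(ii),

$$|\Phi(\Psi(g))-\Phi(\Psi(g'))|\le\frac{4\sqrt{m_r}}{q\delta}\le1.$$

Hence $|\Psi(g)-\Psi(g')|\le8$, and $\|g-g'\|\le1/2$ by Definition 3(ii). Averaging over $g'$, we get

$$\|g-D_r(E_r(g))\|\le\tfrac12,\qquad g\in P_r. \tag{12}$$

*Step 3. Iteration.* Put $r_i=(3/2)^i\eta$, and let $k$ be the least integer with $r_k\ge1$. Given $h\in U^*$, set $h_0=h$ and, for $0\le i<k$,

$$g_i=h_i-\pi_{r_i}(h_i),\qquad t_i=E_{r_i}(g_i),\qquad h_{i+1}=2\bigl(g_i-D_{r_i}(t_i)\bigr).$$

By (9), (12) and induction, $g_i\in P_{r_i}$ and $h_{i+1}\in U^*$. Thus $E(h):=(t_0,\dots,t_{k-1})$ is well defined and continuous, with $m=\sum_{i<k}m_{r_i}$ coordinates.

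The intervals $[\delta r_i/3,\delta r_i/2]$, $0\le i<k$, lie in $[\delta\eta/3,1]$ and have disjoint interiors. Since $H$ is nonincreasing, (10) gives $m\le K\,I(\delta\eta/3)$.

The recursion yields

$$h-\sum_{i<k}2^{-i}D_{r_i}(t_i)=\sum_{i<k}2^{-i}\pi_{r_i}(h_i)+2^{-k}h_k .$$

We have $|\pi_{r_i}(h_i)|_Q\le r_i$ and $|h_k|_Q\le1\le r_k$. So the right side has $Q$-seminorm at most $\sum_{i\le k}(3/4)^i\eta\le4\eta$. Subtract the corresponding identity for $h'$. Then (11) and $|\cdot|_Q\le\|\cdot\|$ give (8).

Now assume (b), and let $Q$ be the image of a Hilbert unit ball under $T$. Then $|h|_Q=|T^*h|$, so $\eta^{-1}T^*U^*$ is covered by $\exp H^*(\eta)$ unit balls. Lemma 2 and (3) give $\Phi$ with

$$m\le K\bigl(1+H(\delta\eta)\bigr)\le K\,I(\delta\eta/3).$$

The mapping $E(h)=\frac12(\mathbf 1+\eta\,\Phi(\eta^{-1}T^*h))$ takes $U^*$ into $[0,1]^m$ and satisfies

$$|h-h'|_Q\le6\eta+4\sqrt m\,\|E(h)-E(h')\|_\infty .$$

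This implies (8). ∎

PROOF OF THEOREM 1. For $h\in B$, the function $hf$ is continuous, convex in $x$ and quasiconcave in $y$. By Sion's theorem [1], there is $x_h\in X$ with

$$\max_{y\in Y}hf(x_h,y)=v(h):=\max_{y\in Y}\min_{x\in X}hf(x,y).$$

Since $f$ has values in $Q$, we have $|v(h)-v(\theta)|\le|h-\theta|_Q$. Therefore

$$\theta f(x_h,y)\le v(\theta)+2|h-\theta|_Q,\qquad h,\theta\in B,\ y\in Y. \tag{13}$$

Put $\eta=\varepsilon/20$ and take $E$ and $m$ from Lemma 3. Apply Lemma 1 to the restriction of $E$ to $B$, with $q=\lceil40m^2/(\delta\eta)\rceil$. This gives probability vectors $\mu_t$ on a finite subset of $B$. By (8) and Lemma 1(ii),

$$\theta\in B,\ \ \mu_{E(\theta)}(h)>0\quad\Longrightarrow\quad|h-\theta|_Q\le9\eta. \tag{14}$$

Let $q'=\lceil mq/\eta\rceil$ and $\Gamma=\{0,1/q',\dots,1\}^m$. Define

$$x(t)=\sum_h\mu_t(h)\,x_h\in X,\qquad A=\{x(t):t\in\Gamma\}.$$

Since $q'+1\le43m^3/(\delta\eta^2)$, we have

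$$\log|A|\le3m\log\frac{4m}{\delta\eta}. \tag{15}$$

As $m\le K\,I(\delta\varepsilon/60)$ and $I(\delta\varepsilon/60)\ge4$, this proves (5).

Now fix a scalarization $\varphi$ and a point $\bar y\in Y$. Put

$$\alpha=\max_{y\in Y}\min_{x\in X}\varphi(f(x,y)),\qquad G(t)=\sum_h\mu_t(h)f(x_h,\bar y).$$

The mapping $G$ is continuous. By (13) and (14),

$$\theta\bigl(G(E(\theta))\bigr)\le v(\theta)+18\eta,\qquad\theta\in B. \tag{16}$$

For each $x\in A$, choose a continuous affine function $L_x\le\varphi$ that equals $\varphi$ at $f(x,\bar y)$. Its linear part belongs to $B$, because $\varphi$ is increasing and 1-Lipschitz. Let $\Sigma\subset R^A$ be the simplex of probability vectors on $A$. For $\lambda\in\Sigma$, write

$$\sum_{x\in A}\lambda_xL_x=\theta_\lambda+c_\lambda,\qquad\theta_\lambda\in B,\ c_\lambda\in R.$$

Since $\theta_\lambda+c_\lambda\le\varphi$, we have

$$v(\theta_\lambda)+c_\lambda\le\alpha. \tag{17}$$

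Define the continuous mapping $F:\Sigma\to R^A$ by $F_x(\lambda)=L_x(G(E(\theta_\lambda)))$. By Brouwer's theorem, some $\lambda\in\Sigma$ equals the Euclidean projection of $\lambda+F(\lambda)$ onto $\Sigma$. For this $\lambda$, the characterization of the projection gives $\max_xF_x(\lambda)=\sum_x\lambda_xF_x(\lambda)$. With $t^*=E(\theta_\lambda)$, (16) and (17) now yield

$$L_x(G(t^*))\le\theta_\lambda(G(t^*))+c_\lambda\le\alpha+18\eta,\qquad x\in A. \tag{18}$$

Choose $t\in\Gamma$ with $\|t-t^*\|_\infty\le1/(2q')$, and let $\bar x=x(t)\in A$. By Lemma 1(i) and $Q\subset U$, we have $\|G(t)-G(t^*)\|\le\eta$. By $C$-convexity, $f(\bar x,\bar y)\in G(t)-C$. Hence, by (18),

$$\varphi(f(\bar x,\bar y))=L_{\bar x}(f(\bar x,\bar y))\le L_{\bar x}(G(t))\le\alpha+19\eta<\alpha+\varepsilon. \tag{19}$$

The set $A$ depends on neither $\varphi$ nor $\bar y$, so (2) follows.

Finally, let $z$ belong to the left side of (6). Then $\varphi(u)=\operatorname{dist}(z-u,C)$ is a scalarization with $\alpha=0$. By (19), $z\in f(A,\bar y)+C+\varepsilon U$ for every $\bar y\in Y$. This proves (6). ∎

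PROOF OF THEOREM 2. Put $\eta=2\varepsilon\le1$. Let $\theta_1,\dots,\theta_M$ be a maximal family in $B$ with $|\theta_i-\theta_j|_Q>3\eta$ for $i\ne j$. Every element of $U^*$ is within $Q$-distance $6\kappa\eta$ of some $\kappa(\theta_i-\theta_j)$. Hence

$$2\log M\ge H^*(12\kappa\varepsilon). \tag{20}$$

Let $Y$ be the simplex of probability vectors in $R^M$, and put

$$X=\Bigl\{(u_1,\dots,u_M)\in Q^M:\ \theta_j(u_j)\le\eta\ \ \forall j,\quad\sum_{j=1}^M\bigl(\eta-\theta_j(u_j)\bigr)\le5\Bigr\}.$$

This set is compact and convex. Define

$$f(x,y)=\sum_{j=1}^My_ju_j\in Q,\qquad\varphi(u)=\operatorname{dist}(u,-C).$$

We claim that for every $h\in Z^*$ there is $x\in X$ with $hf(x,\cdot)\equiv0$. Let $S$ be the set of indices $j$ for which some $\tau_j\in R$ satisfies $|\theta_j-\tau_jh|_Q<\eta$. The numbers $\tau_j|h|_Q$, $j\in S$, lie in $[-2,2]$ and are more than $\eta$ apart. Thus $|S|\le5/\eta$. For $j\notin S$, the scalar minimax theorem gives

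$$\max\{\theta_j(u):u\in Q,\ h(u)=0\}=\max_{u\in Q}\inf_{\tau\in R}(\theta_j-\tau h)(u)=\inf_{\tau\in R}|\theta_j-\tau h|_Q\ge\eta .$$

Scaling a maximizer, we obtain $u_j\in Q$ with $h(u_j)=0$ and $\theta_j(u_j)=\eta$. For $j\in S$, take $u_j=0$. The point $(u_1,\dots,u_M)$ lies in $X$ and proves the claim.

In particular, $X$ is nonempty and $f$ is admissible. By the claim, no functional strictly separates $0$ from the compact convex set $f(X,y)$. Hence $0\in f(X,y)$ for every $y$, and the right side of (2) equals $\varepsilon$.

Suppose that $A$ satisfies (2). Taking the $j$th vertex of $Y$, we find a point of $A$ with

$$\theta_j(u_j)\le\varphi(u_j)\le\varepsilon=\eta/2 .$$

By the definition of $X$, one point can have this property for at most $5/\varepsilon$ indices $j$. Therefore $|A|\ge\varepsilon M/5$. Together with (20) and (3), this gives (7). ∎

Let $N(\varepsilon)$ be the least $N$ such that every admissible mapping with values in $Q$ has a set $A$ of at most $N$ points satisfying (2) for all scalarizations.

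COROLLARY 1. *Suppose that $Z$ is $L_p$, $1<p<\infty$, or a separable superreflexive Banach lattice, or that $Q$ is an ellipsoid. Let $C$ be normal. There is $c\in(0,1)$, depending only on $Z$ and $\kappa$, such that for $0<\varepsilon\le1/2$,*

$$cH(\varepsilon/c)-\log\frac9\varepsilon\ \le\ \log N(\varepsilon)\ \le\ \frac1c\,I(c\varepsilon)\log\frac{I(c\varepsilon)}\varepsilon .$$

*The upper bound does not require normality. In particular, if $H(s)$ is of exact order $s^{-\beta}$ as $s\to0$, where $\beta>0$, then there are $c_1,c_2>0$ such that for small $\varepsilon$,*

$$c_1\varepsilon^{-\beta}\le\log N(\varepsilon)\le c_2\,\varepsilon^{-\beta}\log(1/\varepsilon). \tag{21}$$

PROOF. Suppose that $\|\cdot\|'\le\|\cdot\|\le\gamma\|\cdot\|'$ and that $\|\cdot\|'$ is $\delta$-regular. Passing to $\|\cdot\|'$ keeps $Q$ in the unit ball and does not increase $H$. Apply Theorem 1 in this norm, with error $\varepsilon/\gamma$ and scalarizations $\varphi/\gamma$. It follows that Theorem 1 holds in the original norm with $\delta/\gamma$ in place of $\delta$.

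The bounds now follow from Theorems 1 and 2 and the discussion after Definition 3. For (21), note that $H(s)=O(s^{-\beta})$ implies $I(s)=O(s^{-\beta})$. ∎

For example, let $Q$ be the closure of a ball of the Sobolev space $W^k_r$ in $L_p([0,1]^d)$, where $1<p<\infty$, $k\ge1$ and $k/d>1/r-1/p$. Its entropy is of order $s^{-d/k}$ [17]. So (21) holds for the pointwise order with $\beta=d/k$.

Theorem 1 also applies to finitely many criteria with a uniform error. Their number then enters only through a logarithm.

COROLLARY 2. *Let $Z=R^n$, $n\ge3$, with the maximum norm. Then the conclusions of Theorem 1 hold with $\delta=1/(K\log n)$. In particular, if $f$ is admissible and $\sum_i|f_i(x,y)|\le1$ on $X\times Y$, one can take*

$$\log|A|\le K\varepsilon^{-1}(\log n)^2\log(\varepsilon^{-1}\log n).$$

PROOF. For $p=\max\{2,\log n\}$ we have $e^{-1}\|\cdot\|_p\le\|\cdot\|_\infty\le\|\cdot\|_p$. Use (4) and the change of norm in the preceding proof.

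For the last assertion, let $Q$ be the unit ball of $\ell_1^n$. Round the coordinates of $u\in Q$ toward zero to multiples of $s$. The result is a sum of at most $1/s$ signed coordinate vectors of length $s$. Hence $H(s)\le s^{-1}\log(2n+1)$, and (5) gives the bound. ∎

REMARK 1. The use of optimal strategies of the scalar games $hf$ goes back to Blackwell [6]. Rounding by tent functions followed by a fixed point argument appears in Kakade and Foster [18], and mixtures of this kind are related to the expected variational inequalities of [19]. Lemma 2 is the construction of Cohen, DeVore, Petrova and Wojtaszczyk [15]. Uniform convexity was used in [20] to compare primal and dual covering numbers scale by scale. Lemma 3 makes that passage continuously, so that one fixed point serves all scales and their costs add. We know of no earlier minimax inequality of the form (2), (5).

REMARK 2. We do not know whether the logarithm in (21) is necessary. When $H(s)$ itself grows only logarithmically, as in a fixed finite dimension, Corollary 1 does not determine the order of $\log N(\varepsilon)$.

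We also have not proved (5) for arbitrary $Q$ in spaces such as $L_1$ or $C[0,1]$. A weaker bound, still independent of $X$ and $Y$, holds in every Banach space. Take a $2\eta$-net $u_1,\dots,u_m$ of $Q$ inside $Q$, with $m\le\exp H(\eta)$. Then $E(h)=\frac12(1+h(u_j))_{j\le m}$ satisfies (8) with $\delta=1$. The proof of Theorem 1 therefore gives (2), (6) and (15) with this $m$ and $\eta=\varepsilon/20$.

## REFERENCES

1. M. Sion, On general minimax theorems, *Pacific J. Math.* **8**, 171–176 (1958).
2. J.W. Nieuwenhuis, Some minimax theorems in vector-valued functions, *J. Optim. Theory Appl.* **40**, 463–475 (1983).
3. F. Ferro, A minimax theorem for vector-valued functions, *J. Optim. Theory Appl.* **60**, 19–31 (1989).
4. T. Tanaka, Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions, *J. Optim. Theory Appl.* **81**, 355–377 (1994).
5. Z.F. Li and S.Y. Wang, A minimax inequality for vector-valued mappings, *Appl. Math. Lett.* **12**, 31–35 (1999).
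6. D. Blackwell, An analog of the minimax theorem for vector payoffs, *Pacific J. Math.* **6**, 1–8 (1956).
7. D. Bertsimas and C. Caramanis, Finite adaptability in multistage linear optimization, *IEEE Trans. Automat. Control* **55**, 2751–2766 (2010).
8. S. Kedad-Sidhoum, A. Medvedev and F. Meunier, Finite adaptability in two-stage robust optimization: asymptotic optimality and tractability, arXiv:2305.05399, (2023).
9. J. Kurtz, Bounding the optimal number of policies for robust K-adaptability, arXiv:2409.12630, (2024).
10. Z. Rezaei, N. Wei and E. Han, Scalable finite adaptability via polyhedral partition and learning, arXiv:2606.06927, (2026).
11. S. Artstein, V. Milman and S.J. Szarek, Duality of metric entropy, *Ann. of Math.* **159**, 1313–1328 (2004).
12. S. Artstein, V. Milman, S.J. Szarek and N. Tomczak-Jaegermann, On convexified packing and entropy duality, *Geom. Funct. Anal.* **14**, 1134–1141 (2004).
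13. Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Volume 1, American Mathematical Society, Providence, (2000).
14. F. Chaatit, On uniform homeomorphisms of the unit spheres of certain Banach lattices, *Pacific J. Math.* **168**, 11–31 (1995).
15. A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk, Optimal stable nonlinear approximation, *Found. Comput. Math.* **22**, 607–648 (2022).
16. W.B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, *Contemp. Math.* **26**, 189–206 (1984).
17. M.Sh. Birman and M.Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Math. USSR-Sb.* **2**, 295–317 (1967).
18. S.M. Kakade and D.P. Foster, Deterministic calibration and Nash equilibrium, *J. Comput. System Sci.* **74**, 115–130 (2008).
19. B.H. Zhang, I. Anagnostides, E. Tewolde, R.E. Berker, G. Farina, V. Conitzer and T. Sandholm, Expected variational inequalities, arXiv:2502.18605, (2025).
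20. J. Bourgain, A. Pajor, S.J. Szarek and N. Tomczak-Jaegermann, On the duality problem for entropy numbers of operators, *Lecture Notes in Mathematics*, Volume 1376, pp. 50–63, Springer-Verlag, Berlin, (1989).
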